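\documentclass[a4paper,11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{claim}{Claim}[thm]
\newenvironment{claimproof}{\par\noindent\underline{Proof of Claim \theclaim:}\ }{\hfill Q.E.D.\par\medskip}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Est}{\mathsf E}
\newcommand{\tO}{\widetilde O}
\newcommand{\tmax}{t_{\max}}
\newcommand{\ALG}{\textsc{MLDP}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{\LARGE\bf Focused Planning in Continuous State-Action Systems:\\ How Many Local Models Are Needed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
We study planning with continuous states and actions when transition densities are obtained one state-action pair at a time. The model is $\nu$-smooth in a $d$-dimensional action, its densities lie under an unknown envelope of mass $\kappa$, and it need not be continuous in the state. Put $\alpha=d/\nu$ and $H=1/(1-\gamma)$. We give a planner that finds an $\epsilon$-accurate value and an $\epsilon$-optimal policy from
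$\tO\big(\kappa H^{3+\alpha/2}\epsilon^{-2}+\kappa H^{1+\max\{2,\alpha\}}(H/\epsilon)^{\alpha}\big)$
local models, counted over all states together. Thus the costs of sampling states and of searching actions add, whereas earlier bounds multiply them. A lower bound shows that the exponent $\max\{2,\alpha\}$ of $1/\epsilon$ is optimal. For $\alpha<2$, small $\epsilon$ and a wide range of $\kappa$, the entire bound is optimal up to logarithms, including the horizon exponent $3+\alpha/2$.
\end{abstract}

\section{Introduction}

When the outcome of an action is multi-modal, a planner needs its whole distribution. Fitting that distribution for a single state-action pair can require a pass over a large dataset and many collision checks. It is therefore natural to measure a planner by the number of such \emph{local models} that it requests.

Wang, Jegelka, Kaelbling and Lozano-P\'erez~\cite{wang} designed the planner BOIDP around this cost. It samples states, runs real-time dynamic programming on them, and tests $T$ actions per state by Bayesian optimization. Their main theorem bounds the value error on the relevant states by a multiple of
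\begin{equation}\label{eq:old}
\frac1{1-\gamma}\sqrt{\frac{\eta_T}{T}},
\end{equation}
where $\eta_T$ is the maximum information gain. The bound holds in the limit of infinitely many sampled states and infinitely much data, so it gives no finite count of local models.

Other work suggests what such a count would be. Random grids need about $\epsilon^{-2}$ states~\cite{rust,bsz}, and maximizing a $\nu$-smooth function of $d$ variables takes about $\epsilon^{-\alpha}$ exact evaluations, where $\alpha=d/\nu$~\cite{bull}. Their product $\epsilon^{-2-\alpha}$ is the best count, with an exponent free of the state dimension, that we know how to assemble from the literature.

We show that the product is unnecessary. Most sampled states need only a coarse search over actions, because a fine search at a few states reveals, on average, what the coarse search misses. Our results are as follows.
\begin{enumerate}
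\item A total of $\tO(\epsilon^{-\max\{2,\alpha\}})$ local models suffices, both for the value and for the executed policy (Thm.~\ref{thm:upper}). Equivalently, $N$ models give error $\tO(N^{-\min\{1/2,\nu/d\}})$. The models may be inexact, and the dependence on the horizon is explicit.
\item If evaluations carry Gaussian noise, as in the analysis of~\cite{wang}, the rate~\eqref{eq:old} is attained with $T$ counting the evaluations at \emph{all} states together (Cor.~\ref{cor:noise}).
\item The exponent $\max\{2,\alpha\}$ cannot be improved. For $\alpha<2$ we determine the complexity at small $\epsilon$ in all three parameters, up to logarithms: it is $\kappa H^{3+\alpha/2}/\epsilon^2$ (Thm.~\ref{thm:lower}). So smooth continuous actions leave the Monte Carlo rate intact, but raise the familiar horizon exponent $3$.
\end{enumerate}
Our planner and hypotheses differ from those of~\cite{wang}. We assume smoothness of the model instead of a Gaussian process law for every iterate, and we add an envelope condition, without which Thm.~\ref{thm:lower} makes the cost exponential in $H$. For $\alpha\ge2$ our upper and lower bounds are a factor $H$ apart.

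\section{Related Work}

\paragraph{Learning}
With a simulator that returns one next state per call, finite MDPs need about $H^3/\epsilon^2$ samples per state-action pair~\cite{azar,sidford}. We use the total-variance idea of~\cite{azar} and the variance-reduced epochs and monotonicity argument of~\cite{sidford}. For Mat\'ern models on a state-action space of dimension $d'$, Yeh et al.~\cite{yeh} use $\tO(H^{7+3d'/\nu}\epsilon^{-2-d'/\nu})$ samples. Maran et al.~\cite{maran} obtain the same exponent of $\epsilon$ for smooth MDPs, and Hu and Simchi-Levi~\cite{hu} determine the minimax regret in Sobolev classes. A simulator is a weaker oracle than a local model, so these rates are not directly comparable with ours. Our envelope mass is known in this literature as pushforward coverability~\cite{mfr}.

\paragraph{Planning}
With access to densities, deterministic grids have a cost exponential in the state dimension~\cite{chow}. Rust~\cite{rust} and Szepesv\'ari~\cite{szepesvari} avoid this by randomization when there are finitely many actions. The closest result for continuous actions is by Belomestny, Schoenmakers and Zorina~\cite{bsz}. For a finite horizon and Lipschitz densities that are bounded above and below, they obtain error $O(n^{-1/2})$ from $n$ states per stage. They maximize exactly at each state and leave that cost out of the count.

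Our estimator is an instance of multilevel Monte Carlo~\cite{heinrich,giles}. In planning, the levels have been simulators of different fidelity~\cite{hoerger} or successive approximations of a fixed point~\cite{beck,meunier,belomestny}. Here they are resolutions of the action space. Our lazy recursion follows sparse sampling~\cite{kearns}, and we share successor states through the Poisson form of correlated sampling~\cite{kt,li}.

\paragraph{Bayesian optimization}
For the Mat\'ern kernel of smoothness $\nu$, one has $\eta_T=\tO(T^{d/(2\nu+d)})$~\cite{vakili}, so~\eqref{eq:old} decays as $T^{-1/(2+\alpha)}$ up to logarithms. For a single function in the associated Hilbert space, this rate is optimal with noise~\cite{scarlett}, and $T^{-1/\alpha}$ is optimal without noise~\cite{bull}. A better optimizer at each state therefore cannot give our bound. Our lower bounds use the hidden bumps of~\cite{bull,scarlett} and a change of measure in the style of~\cite{auer}.

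\section{Problem formulation}

The state space $S$ is a standard Borel space with a $\sigma$-finite measure $\rho$, the starting state is $s_0$, and the action space is $A=[0,1]^d$. The reward $r(s,a)\in[0,1]$ and the transition density $p(\cdot\mid s,a)$ are measurable. The discount is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. We write $Pf(s,a)=\int f(x)p(x\mid s,a)\,d\rho(x)$. A policy $\pi$ has value $V^\pi$, and the optimal value satisfies
\[V^*(s)=\max_{a\in A}\{r(s,a)+\gamma PV^*(s,a)\}.\]
Actions of duration $\Delta t\ge1$, discounted by $\gamma^{\Delta t}$ as in~\cite{wang}, fit this form: send mass $1-\gamma^{\Delta t-1}$ to a terminal state, and then rescale the rewards affinely.

Fix $\nu>0$ and put $\alpha=d/\nu$. Let $\|\cdot\|_\nu$ be either the H\"older norm of order $\nu$ on $A$ or the norm of $W^{\nu+d/2,2}(A)$. The latter is equivalent to the RKHS norm of the Mat\'ern-$\nu$ kernel. All results hold for both choices. We assume:
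\begin{itemize}
\item[(A1)] For all $s$ and all bounded measurable $f$, $\|r(s,\cdot)\|_\nu\le B$ and $\|Pf(s,\cdot)\|_\nu\le B\|f\|_\infty$.
\item[(A2)] There is a function $m$ with $p(x\mid s,a)\le m(x)$ for all $x,s,a$, and $\int m\,d\rho\le\kappa$.
\end{itemize}
A bounded density on a space of finite measure satisfies (A2). The planner knows $\nu$, $B$ and $\kappa$, but it knows neither $m$ nor the extent of $S$. In particular, $S$ may be replaced by any measurable subset that contains $s_0$ and is closed under transitions.

A \emph{query} at $(s,a)$ returns a local model: a number $\tilde r(s,a)$ and a probability density $\tilde p(\cdot\mid s,a)\le m$ that can be evaluated and sampled. These are fixed measurable functions, for instance fitted from a fixed dataset. They have \emph{accuracy} $\tau$ if $|\tilde r-r|\le\tau$ and $\|\tilde p(\cdot\mid s,a)-p(\cdot\mid s,a)\|_1\le\tau$ for all $(s,a)$.

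Constants $c,C$ depend only on $d,\nu,B$. For a target accuracy $\epsilon\in(0,H]$ and a failure probability $\delta\in(0,1)$, the notation $\tO$ hides powers of $\log\Gamma$, where $\Gamma=\kappa H^2/(\epsilon\delta)$.

We use three standard facts. They follow from Taylor's theorem, or from the Bramble--Hilbert lemma and Sobolev embedding~\cite{dupont}, together with scaling.
\begin{itemize}
\item[(F1)] Cut $A$ into cubes of side $h$. Tensor Lagrange interpolation of degree $\lceil\nu+d/2\rceil$ on each cube uses $O(h^{-d})$ nodes and approximates $g$ with uniform error at most $Ch^\nu\|g\|_\nu$. At each point the weights sum to $1$, and their absolute values sum to at most a constant $\Lambda$.
\item[(F2)] $|g(a)-g(a')|\le C\|g\|_\nu|a-a'|^{\min\{\nu,1/2\}}$.
\item[(F3)] For a fixed smooth $\psi$ of compact support and $h\le1$, $\|\psi((\cdot-a_0)/h)\|_\nu\le Ch^{-\nu}$.
\end{itemize}

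\section{The method: \ALG}

Multilevel dynamic programming (\ALG) keeps each value function at several resolutions of the action space. Its parameters are
\[
L=\lceil\log_2(16H^2/\epsilon)\rceil,\qquad J=\lceil\log_2(H/\epsilon)\rceil,\qquad \tmax=\lceil4H\rceil,\qquad u_\ell=H2^{-\ell},
\]
together with $\iota=C_1(L+1)^2\theta$ and $\theta=C_2\log\Gamma$. The constant $C_1$, and then $C_2$, is taken sufficiently large.

By (A1) and (F2) there is a finite grid $A'\subset A$, of size $\Gamma^{O(1)}$, such that each $a\in A$ has an $a'\in A'$ with
\begin{equation}\label{eq:net}
|r(s,a)-r(s,a')|+\|p(\cdot\mid s,a)-p(\cdot\mid s,a')\|_1\le2^{-L}\qquad\text{for all }s.
\end{equation}
This grid is used only to compute maxima, and costs no queries.

\subsection{Estimating transition models}

For $0\le\ell\le L$, choose by (F1) a set $A_\ell$ of at most $C2^{\alpha\ell}$ nodes, with weights $w_\ell(a,a')$, whose interpolation error is at most $2^{-\ell-1}$ when $\|g\|_\nu\le B$. Querying $\{s\}\times A_\ell$ yields a \emph{level-$\ell$ model} for every action at $s$:
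\[
q_\ell(\cdot\mid s,a)=\Big(\sum_{a'\in A_\ell}w_\ell(a,a')\,\tilde p(\cdot\mid s,a')\Big)_+,\qquad
p_\ell=\frac{q_\ell}{\int q_\ell\,d\rho}.
\]
The reward $r_\ell(s,a)$ is the interpolant of $\tilde r$, clipped to $[0,1]$. We write $P_\ell$ for expectation under $p_\ell$. The normalizing integral is never computed.

\subsection{Sampling states}

Let $\Pi$ be a Poisson process on $S\times[0,\infty)$ with intensity $n\,\rho\otimes\mathrm{Leb}$. We call $n$ its rate. For integrable $q\ge0$, put $\Pi[q]=\{(x,y)\in\Pi:y<q(x)\}$. Let $\av_\Pi(q;f)$ be the average of $f(x)$ over $\Pi[q]$, or $0$ if that set is empty.

The size of $\Pi[q]$ is Poisson with mean $n\int q\,d\rho$. Given the size, the states $x$ are independent draws from the normalization of $q$. Every $q_\ell$ lies below $\Lambda m$, so all state-action pairs draw their successors from the single finite set $\Pi[\Lambda m]$.

\subsection{Focusing the action search on few states}

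A \emph{ladder} is a tuple $\mathbf f=(f^0,\dots,f^L)$ of functions on $S$, and we write $f=f^L$. In the algorithm, computing $f^\ell(s)$ needs only the level-$\ell$ model at the state $s$ itself.

An \emph{estimator with base $b$ and tolerance $\xi$} consists of independent Poisson processes $\Pi_b,\dots,\Pi_L$ of rates $n_k=\iota(1+u_k^2/\xi^2)$. It returns
\begin{equation}\label{eq:est}
\Est(q;\mathbf f)=\av_{\Pi_b}(q;f^b)+\sum_{k=b+1}^L\av_{\Pi_k}(q;f^k-f^{k-1}).
\end{equation}
The rates decrease with $k$, so the expensive levels are evaluated at few states.

\subsection{Focusing on the relevant states}

\begin{algorithm}[t]
\caption{\ALG. Each definition is made for all $\ell=0,\dots,L$ and evaluated on demand.}\label{alg}
\begin{algorithmic}[1]
\State $\bar V^\ell:=0$
\For{$j=0,\dots,J$}
\State $\Delta\gets H2^{-j}$, \quad $\xi\gets\Delta/(64H)$
\State $\Est_0\gets$ a new estimator with base $\min\{j,\lfloor\frac12\log_2H\rfloor\}$ and tolerance $\xi$
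\State $W_0^\ell(s,a):=\Est_0(q_\ell(\cdot\mid s,a);\bar{\mathbf V})$, \quad $V_0^\ell:=\bar V^\ell-2\Delta$
\For{$t=1,\dots,\tmax$}
\State $\Est_t\gets$ a new estimator with base $j$ and tolerance $\xi$
\State $W_t^\ell(s,a):=\Est_t(q_\ell(\cdot\mid s,a);\mathbf V_{t-1}-\bar{\mathbf V})$
\State $Q_t^\ell:=r_\ell+\gamma(W_0^\ell+W_t^\ell)$, \quad $V_t^\ell(s):=\max_{a\in A'}Q_t^\ell(s,a)$
\EndFor
\State $\bar V^\ell:=V_{\tmax}^\ell$ clipped to $[0,1]$ \Comment{input of the next epoch}
\EndFor
\State \Return $\hat V:=\bar V^L$ and $\hat\pi(s):=\argmax_{a\in A'}\max_{1\le t\le\tmax}Q_t^L(s,a)$, with $Q_t^L$ from epoch $J$
\end{algorithmic}
\end{algorithm}

Alg.~\ref{alg} defines its functions without tabulating them. A call to $\hat V(s)$ or $\hat\pi(s)$ evaluates them recursively, and each result is stored. The recursion ends because an estimator refers only to earlier ones. Ties are broken in a fixed order.

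The Poisson processes are also generated on demand. The function $q=q_\ell(\cdot\mid s,a)$ lies below the mixture $\sum_{a'}|w_\ell(a,a')|\tilde p(\cdot\mid s,a')$, which has known mass and can be sampled. To list $\Pi[q]$, draw a Poisson process of rate $n$ under the graph of this mixture. Keep the points that lie under $q$ and under no function previously submitted to $\Pi$, and add the stored points that lie under $q$. A Poisson process is independent on disjoint sets, so this has the same law as drawing $\Pi$ in advance. The planner therefore queries only states at which it is called and states drawn from models it has already seen.

\section{Theoretical analysis}

Thm.~\ref{thm:upper} bounds the error and the cost of \ALG. Its set $G$ plays the role of the relevant set in~\cite{wang}: by (A2), any transition lands outside $G$ with probability at most $\int_{S\setminus G}m\,d\rho$. Thm.~\ref{thm:lower} is the lower bound.

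\begin{thm}[Error bound for \ALG]\label{thm:upper}
Assume (A1) and (A2), and let the local models have accuracy $\tau\le\epsilon/(64\Lambda H^2)$. With probability at least $1-\delta$, both of the following hold.
\begin{enumerate}
\item There is a set $G\ni s_0$ with $\int_{S\setminus G}m\,d\rho\le\delta\epsilon/(4H^2)$ such that
\[|\hat V(s)-V^*(s)|\le\epsilon\quad\text{and}\quad V^{\hat\pi}(s)\ge V^*(s)-\epsilon\qquad\text{for all }s\in G.\]
\item A call to $\hat V(s)$ or $\hat\pi(s)$ makes $O((H^2/\epsilon)^\alpha)$ queries for the level-$L$ model at $s$. All other queries, summed over any number of calls, number at most
\begin{equation}\label{eq:main}
\tO\left(\frac{\kappa H^{3+\alpha/2}}{\epsilon^2}+\kappa H^{1+\max\{2,\alpha\}}\Big(\frac H\epsilon\Big)^\alpha\right).
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
We first reduce to the level-$L$ model, bound the error of one estimator, and control how that error accumulates. We then analyze an auxiliary run in which every estimate is forced to be accurate, and show that the real run agrees with it outside a small set of states. Last, we count the queries.

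Let $\mathcal M_L=(S,A',p_L,r_L,\gamma)$, with policy values $V_L^\pi$ and optimal value $V^\circ\in[0,H]$. Let $\varsigma(s,a)$ be the standard deviation of $V^\circ$ under $p_L(\cdot\mid s,a)$.

\begin{claim}\label{c:model}
At every $(s,a)$ we have $\int q_\ell\,d\rho\ge1$, $\|q_\ell-p\|_1\le2^{-\ell}$, $\|p_\ell-p\|_1\le2^{-\ell}$ and $|r_\ell-r|\le u_\ell$. Moreover, $\|V_L^\pi-V^\pi\|_\infty\le\epsilon/8$ for every $\pi:S\to A'$, and $\|V^\circ-V^*\|_\infty\le3\epsilon/16$.
\end{claim}
\begin{claimproof}
Let $g$ be the interpolant with $q_\ell=g_+$, so that $\int g=1$. Apply the interpolation bound to $Pf(s,\cdot)$ and take the supremum over $|f|\le1$. This gives $\|g-p\|_1\le2^{-\ell-1}+\Lambda\tau\le2^{-\ell}$. In the same way, $|r_\ell-r|\le2^{-\ell}\le u_\ell/2$. The density bounds follow from
\[
\int q_\ell=1+\int g_-,\qquad \|q_\ell-p\|_1=\|g-p\|_1-\int g_-,\qquad \|p_\ell-q_\ell\|_1=\int g_-.
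\]
On a function with values in $[0,H]$, the Bellman operators of the two models differ by at most $2u_L$. Hence policy values differ by at most $2Hu_L\le\epsilon/8$. By~\eqref{eq:net}, restricting the true model to $A'$ loses at most $u_L$ per backup, and so at most $Hu_L\le\epsilon/16$ in value.
\end{claimproof}

Given a tolerance $\xi$, say that a ladder has \emph{spread} $c$ if $\|f^\ell-f\|_\infty\le c(u_\ell+\xi)$ for all $\ell$.

\begin{claim}\label{c:conc}
Let $\Est$ have base $b$ and tolerance $\xi\le1$. Fix $s,a,\ell$ and a ladder $\mathbf f$ of spread $66$, and omit $(s,a)$ from the notation. Each of the following holds with probability at least $1-7(L+1)e^{-\theta}$.
\begin{itemize}
\item[(a)] If $\|f\|_\infty\le5u_b$, then $|\Est(q_\ell;\mathbf f)-P_\ell f|\le\xi$.
\item[(b)] If every $f^k$ takes values in $[0,H]$, $\|f-V^\circ\|_\infty\le u_b$ and $u_b\ge\sqrt H$, then
\[
|\Est(q_L;\mathbf f)-P_Lf|\le\xi\big(1+\varsigma/\sqrt H\big),\qquad
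|\Est(q_\ell;\mathbf f)-\Est(q_L;\mathbf f)|\le10u_\ell+2\xi.
\]
\end{itemize}
\end{claim}
\begin{claimproof}
A Poisson variable $X$ of mean $\mu$ satisfies
\begin{equation}\label{eq:poi}
\PP(X<\mu/2)\le e^{-\mu/8},\qquad \PP(X>2\mu+\theta)\le e^{-\theta}.
\end{equation}
So for $q\in\{q_\ell,q_L\}$, the $k$th average in~\eqref{eq:est} has at least $n_k/2$ terms, except with probability $e^{-\theta}$. We apply concentration inequalities conditionally on the number of terms.

We have $|f^k-f^{k-1}|\le198(u_k+\xi)$ and $n_k\ge\iota(u_k+\xi)^2/(2\xi^2)$. By Hoeffding's inequality, each average with $k>b$ is within
\[C\xi\sqrt{\theta/\iota}\le\frac{\xi}{2(L+1)}\]
of its mean, except with probability $2e^{-\theta}$. In case (a), $|f^b|\le71(u_b+\xi)$, so the same holds for the base term. The means telescope, which proves (a).

In case (b), the standard deviation of $f^b$ under $p_L$ is at most $\varsigma+133u_b$, and $n_b\ge\iota u_b^2/\xi^2$. By Bernstein's inequality, except with probability $2e^{-\theta}$, the base term has error at most
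\[
C\left[(\varsigma+133u_b)\frac{\xi}{u_b}\sqrt{\frac\theta\iota}+\frac{H\xi^2\theta}{u_b^2\,\iota}\right]\le\frac\xi2\Big(1+\frac{\varsigma}{\sqrt H}\Big).
\]
This proves the first inequality.

For the second, the two sums over $k>b$ are within $\xi/2$ of $P_\ell(f-f^b)$ and $P_L(f-f^b)$, respectively. These means differ by at most $H\|p_\ell-p_L\|_1\le2u_\ell$. The two base terms average a $[0,H]$-valued function over $X=\Pi_b[q_\ell]$ and $X'=\Pi_b[q_L]$, so they differ by at most $H|X\triangle X'|/\max\{|X|,|X'|\}$. The count $|X\triangle X'|$ is Poisson with mean $n_b\|q_\ell-q_L\|_1\le n_b2^{1-\ell}$. By~\eqref{eq:poi}, except with probability $e^{-\theta}$, the base terms differ by at most $8u_\ell+2H\theta/n_b\le8u_\ell+\xi$. Adding the bounds proves (b).
\end{claimproof}

\begin{claim}\label{c:var}
Let $|e(s,a)|\le\xi(1+\varsigma(s,a)/\sqrt H)$ on $S\times A'$. Adding $e$ to the reward of $\mathcal M_L$ changes the value of every policy by at most $3H\xi$.
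\end{claim}
\begin{claimproof}
Put $U=H-V^\circ\in[0,H]$. For every action, $V^\circ\ge\gamma P_LV^\circ\ge P_LV^\circ-1$, so $P_LU\ge U-1$. Therefore $(P_LU)^2\ge U^2+2U(P_LU-U)\ge U^2-2H$, and
\[
\varsigma^2=P_L(U^2)-(P_LU)^2\le\gamma P_L(U^2)-U^2+3H.
\]
Along the trajectory of any policy, this telescopes to $\E\sum_t\gamma^t\varsigma^2(s_t,a_t)\le3H^2$. By Cauchy--Schwarz, $\E\sum_t\gamma^t\varsigma(s_t,a_t)\le\sqrt{3H^3}$. Hence $\E\sum_t\gamma^t|e(s_t,a_t)|\le(1+\sqrt3)H\xi$.
\end{claimproof}

With no regularity in the state, Claim~\ref{c:conc} need not hold at all states at once. We therefore define the \emph{clipped run}, for the analysis only. It follows Alg.~\ref{alg} with the same Poisson processes, but projects each estimate onto an interval as soon as the estimate is formed:
\begin{itemize}
\item $W_0^L$ onto the interval with center $P_L\bar V$ and radius $\xi(1+\varsigma/\sqrt H)$;
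\item $W_0^\ell$, for $\ell<L$, onto the interval with center $W_0^L$ and radius $10u_\ell+2\xi$;
\item $W_t^\ell$, for $t\ge1$, onto the interval with center $P_\ell(V_{t-1}-\bar V)$ and radius $\xi$.
\end{itemize}
All functions in this list are those of the clipped run.

\begin{claim}\label{c:clip}
In the clipped run, for every realization of the processes, the input of each $\Est_0$ satisfies the hypotheses of Claim~\ref{c:conc}(b), and the input of each $\Est_t$ with $t\ge1$ satisfies those of Claim~\ref{c:conc}(a). The outputs $V',\pi'$ satisfy $\|V'-V^*\|_\infty\le\epsilon$ and $V^{\pi'}\ge V^*-3\epsilon/4$.
\end{claim}
\begin{claimproof}
We show by induction that epoch $j$ starts with a $[0,H]$-valued ladder $\bar{\mathbf V}$ of spread $44$ such that $\|\bar V-V^\circ\|_\infty\le\Delta$. This holds for $j=0$. It gives the hypotheses for $\Est_0$, whose base $b$ satisfies $u_b\ge\max\{\Delta,\sqrt H\}$.

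\emph{The top level.} Put $e=\gamma(W_0^L-P_L\bar V)$. The projections ensure that $e$ satisfies the hypothesis of Claim~\ref{c:var}, and that
\begin{equation}\label{eq:vi}
|Q_t^L-(r_L+e+\gamma P_LV_{t-1})|\le\xi .
\end{equation}
Let $V_e$ be the optimal value of $\mathcal M_L$ with reward $r_L+e$. Then $\|V_e-V^\circ\|_\infty\le3H\xi$. By~\eqref{eq:vi} and contraction, $\|V_t-V_e\|_\infty\le\gamma^t\|V_0-V_e\|_\infty+H\xi$. Since $\|V_0-V^\circ\|_\infty\le3\Delta$, we obtain $\|V_t-V^\circ\|_\infty\le3\gamma^t\Delta+7H\xi$. Now $H\xi=\Delta/64$ and $3\gamma^{\tmax}\le3\exp(-4)\le1/16$, so
\begin{equation}\label{eq:top}
\|V_t-\bar V\|_\infty\le5\Delta=5u_j\quad\text{for all }t,\qquad \|V_{\tmax}-V^\circ\|_\infty\le\tfrac{11}{64}\Delta .
\end{equation}

\emph{The lower levels.} For $t\ge1$, \eqref{eq:top} gives $|W_t^\ell-W_t^L|\le2\xi+5H\|p_\ell-p_L\|_1\le2\xi+10u_\ell$. The same bound holds for $W_0$ by its projection, and $|r_\ell-r_L|\le2u_\ell$. Thus $|Q_t^\ell-Q_t^L|\le22u_\ell+4\xi$, and $\mathbf V_t$ has spread $22$. It follows that $\mathbf V_t-\bar{\mathbf V}$ has spread $66$; for $t=0$ this ladder is constant. With~\eqref{eq:top}, this gives the hypotheses for every $\Est_t$.

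Clipping to $[0,H]$ increases neither the spread nor the distance to $V^\circ$. Halving $\xi$ at most doubles the spread. This completes the induction.

\emph{The outputs.} In the last epoch $\Delta\le\epsilon$, so the bound on $V'$ follows from~\eqref{eq:top} and Claim~\ref{c:model}. Let $U=\max_{1\le t\le\tmax}V_t$. Since $V_0\le V^\circ-\Delta\le V_{\tmax}$, we also have $V_0\le U$. At each $s$ there is a $t\ge1$ with $U(s)=Q_t^L(s,\pi'(s))$. Using $V_{t-1}\le U$ in~\eqref{eq:vi}, we get
\[U(s)\le(r_L+e+\gamma P_LU)(s,\pi'(s))+\xi.\]
Iterating, the value of $\pi'$ under the reward $r_L+e$ is at least $U-H\xi$. By Claim~\ref{c:var} and~\eqref{eq:top}, $V_L^{\pi'}\ge U-4H\xi\ge V^\circ-\frac{15}{64}\epsilon$. Claim~\ref{c:model} then gives $V^{\pi'}\ge V^*-\frac{35}{64}\epsilon$.
\end{claimproof}

\begin{claim}\label{c:couple}
With probability at least $1-\delta/2$, there is a set $G\ni s_0$ with $\int_{S\setminus G}m\,d\rho\le\delta\epsilon/(4H^2)$ on which $\hat V=V'$ and $\hat\pi=\pi'$.
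\end{claim}
\begin{claimproof}
Number the estimators $1,\dots,R$ in order of creation, where $R=(J+1)(\tmax+1)$. Let $\mathcal B_i$ be the set of states at which the clipped run alters an output of estimator $i$, for some $a\in A'$ and some $\ell$. In that run the input of estimator $i$ depends only on earlier estimators. So Claims~\ref{c:conc} and~\ref{c:clip} give, for every fixed $s$,
\[\PP(s\in\mathcal B_i)\le\beta:=7(L+1)^2|A'|e^{-\theta}.\]

Let $X_i$ list the states of the points of $\Pi[\Lambda m]$, over all processes $\Pi$ of estimator $i$. For $i<i'$, the list $X_{i'}$ is independent of $\mathcal B_i$. Hence the probability that $X_{i'}$ meets $\mathcal B_i$ for some $i<i'$ is at most $R\beta\sum_{i'}\E|X_{i'}|$.

Suppose that this does not happen. We show by induction on $i$ that estimator $i$ has the same outputs in both runs at every state outside $\mathcal B_i$. It reads its input ladder only at states $x\in X_i$. The input at $x$ is determined by the local models at $x$ and by the outputs of earlier estimators at $x$. Those outputs agree in the two runs, because $x\notin\mathcal B_1\cup\dots\cup\mathcal B_{i-1}$. So the unprojected outputs of estimator $i$ agree everywhere, and outside $\mathcal B_i$ the projection changes nothing.

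Take $G=S\setminus\bigcup_i\mathcal B_i$. Then $\PP(s_0\notin G)\le R\beta$ and $\E\int_{S\setminus G}m\,d\rho\le\kappa R\beta$. By Markov's inequality, the total failure probability is at most
\[
R\beta\Big(\sum_i\E|X_i|+1+\frac{4\kappa H^2}{\delta\epsilon}\Big)\le\theta\,\Gamma^{O(1)}e^{-\theta},
\]
where the exponent $O(1)$ does not depend on $C_2$. This is at most $\delta/2$ for large $C_2$.
\end{claimproof}

\begin{claim}\label{c:cost}
Part 2 of the theorem holds with probability at least $1-\delta/2$.
\end{claim}
\begin{claimproof}
The level-$L$ model at a called state costs $C2^{\alpha L}=O((H^2/\epsilon)^\alpha)$ queries. Every other query is made for a point of some $\Pi_k[\Lambda m]$. Such a point needs only its models of levels $k$ and $k-1$, which cost $C2^{\alpha k}$ queries once and for all.

By~\eqref{eq:poi} and a union bound, with probability at least $1-\delta/2$ every process satisfies $|\Pi_k[\Lambda m]|\le3\Lambda\kappa n_k$. In epoch $j$ we have $u_k/\xi=64H2^{j-k}$, so an estimator with base $b$ costs at most
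\[
C\kappa\iota\sum_{k=b}^L(1+H^24^{j-k})2^{\alpha k}
=\tO\big(\kappa2^{\alpha L}+\kappa H^24^{j-b}2^{\alpha b}\big).
\]
Here we used that $4^{-k}2^{\alpha k}$ is monotone in $k$, and that $H2^j\le2^L$.

Recall that $2^j\le2H/\epsilon$. There are $\tO(H)$ estimators with $b=j$, and each costs $\tO(\kappa H^{\max\{2,\alpha\}}(H/\epsilon)^\alpha)$. At most one estimator per epoch has $b<j$. For it, $\sqrt H/2\le2^b\le\sqrt H$, so it costs $\tO(\kappa2^{\alpha L}+\kappa H^{3+\alpha/2}/\epsilon^2)$. Summing gives~\eqref{eq:main}.
\end{claimproof}

It remains to compare the two policies on the event of Claim~\ref{c:couple}. From $s\in G$, their trajectories can be coupled until they leave $G$. By (A2), each step leaves $G$ with probability at most $\int_{S\setminus G}m\,d\rho$. Hence $|V^{\hat\pi}(s)-V^{\pi'}(s)|\le H^2\int_{S\setminus G}m\,d\rho\le\epsilon/4$. The theorem now follows from Claims~\ref{c:clip}, \ref{c:couple} and~\ref{c:cost}.
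\end{proof}

The analysis in~\cite{wang} adds Gaussian noise to each evaluation of an action value. We model this as noise on the returned reward.

\begin{cor}[Noisy evaluations]\label{cor:noise}
In the setting of Thm.~\ref{thm:upper}, let each returned reward carry independent $\mathcal N(0,\sigma^2)$ noise. For fixed $\gamma,\kappa,\sigma$, a total of $N=\tO(\epsilon^{-2-\alpha})$ queries gives $|\hat V(s_0)-V^*(s_0)|\le\epsilon$ with probability at least $1-\delta$. That is, the error is $\tO(N^{-\nu/(2\nu+d)})$.
\end{cor}
\begin{proof}
At level $\ell$, average $\lceil8\Lambda^2\sigma^2\theta/u_\ell^2\rceil$ queries at each node, drawn afresh for each Poisson point. Append to the state the finite array $\omega$ of all noise variables that could be used there, and redraw $\omega$ at each transition. With $\rho$ replaced by its product with the law of $\omega$, the densities, $m$ and $V^*$ are unchanged. Each $r_\ell$ is now a fixed function of the extended state.

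Outside a set $\Omega_0$ of arrays, of probability at most $2e^{-\theta}\sum_\ell|A_\ell|$, the noise moves each $r_\ell$ by at most $u_\ell/2$, so Claim~\ref{c:model} still holds. Let the clipped run use the noiseless rewards on $\Omega_0$, and include $\mathcal B_0=S\times\Omega_0$ among the exceptional sets of Claim~\ref{c:couple}. This adds at most $\theta\,\Gamma^{O(1)}e^{-\theta}$ to the failure probability, and the rest of the accuracy proof is unchanged.

Since $n_k/u_k^2=\iota(u_k^{-2}+\xi^{-2})=\tO(H^2/\epsilon^2)$, the repetitions cost $\tO(\sigma^2\kappa(H/\epsilon)^22^{\alpha L})$ per estimator. They cost no more than this at $s_0$.
\end{proof}

For the lower bound we allow any interleaving of planning and acting. A \emph{controller} is a randomized procedure that acts from $s_0$, observes the states it reaches, and may query exact local models at any pairs and at any time. It has \emph{budget} $N$ if it makes at most $N$ queries before executing its $\lfloor H\rfloor$th action. Later queries are free. It is \emph{$\epsilon$-optimal} if its expected discounted return is at least $V^*(s_0)-\epsilon$ in every MDP satisfying (A1) and (A2).

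Thm.~\ref{thm:upper} gives an $\epsilon$-optimal controller with budget~\eqref{eq:main}. Run \ALG\ with accuracy $\epsilon/2$ and $\delta=\epsilon/(2H)$, and act arbitrarily if the budget runs out. The $O(H(H^2/\epsilon)^\alpha)$ queries at the first $\lfloor H\rfloor$ visited states are covered by the second term of~\eqref{eq:main}.

\begin{thm}[Lower bound]\label{thm:lower}
There are positive constants $B_0,C_0,c$, depending only on $d$ and $\nu$, with the following property. If $B\ge B_0$, $C_0\sqrt H\le\kappa\le2^{H/4}$ and $\epsilon\le cH$, then every $\epsilon$-optimal controller has budget
\[
N\ge c\,\kappa\left(\frac{H^{3+\alpha/2}}{\epsilon^2(\log\kappa)^{1+\alpha/2}}+\Big(\frac{H^2}{\epsilon}\Big)^\alpha\right).
\]
This holds even if the controller knows $m$.
\end{thm}

In this range of parameters, \eqref{eq:main} is therefore optimal up to logarithms when $\alpha<2$ and $\epsilon\le H^{-\alpha/(4-2\alpha)}$, since its first term then dominates. When $\alpha\ge2$, it is optimal up to logarithms and one factor $H$.

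\begin{proof}
We prove the two terms separately. Both constructions have finitely many states, with $\rho$ the counting measure. Replacing each state by an interval gives continuous-state versions. We use $\gamma^H\ge1/4$ throughout.

There are two building blocks. A \emph{tree} is a complete binary tree of depth $D$, with $M=2^D$ leaves, in which action $a$ moves left with probability $a_1$ and right otherwise. Thus a controller can steer to any leaf.

Next, let $\vartheta\in(0,1]$ and apply (F3) with $h=\vartheta^{1/\nu}/4$. This gives $n_\psi\ge\max\{2,\vartheta^{-\alpha}\}$ smooth \emph{bumps} $\psi_i:A\to[0,1]$, each with maximum $1$, which have disjoint supports in $\{a_1\ge1/2\}$ and satisfy $\|\vartheta\psi_i\|_\nu\le C$. Fix also a smooth $\chi:A\to[0,1]$ that equals $0$ when $a_1=0$ and $1$ when $a_1\ge1/2$.

Below, rewards do not depend on the action. Each $Pf(s,\cdot)$ is a combination of $1$, $a_1$, $\chi$ and one $\vartheta\psi_i$, with coefficients $O(\|f\|_\infty)$. So (A1) holds when $B_0$ is large.

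\begin{claim}\label{c:needle}
$N\ge c\kappa(H^2/\epsilon)^\alpha$.
\end{claim}
\begin{claimproof}
Take one tree rooted at $s_0$, with $M$ the largest power of two such that $2M\le\kappa$. Add an absorbing goal with reward $1$, and let all other rewards be $0$. Then (A2) holds with $m=1$. Put $\vartheta=32\epsilon/H^2\le1/H$. All leaves are absorbing, except for a uniformly random leaf $j$. That leaf moves to the goal with probability $\vartheta\psi_i(a)$, for a uniformly random $i$, and otherwise stays put. Then
\[V^*(s_0)=\gamma^D\frac{\gamma\vartheta H}{1-\gamma+\gamma\vartheta}\ge\frac{\vartheta H^2}8=4\epsilon.\]
So an $\epsilon$-optimal controller is at leaf $j$ at time $D$ with probability at least $3/4$.

Up to time $D$, the controller behaves as in the instance with no special leaf, unless it queries leaf $j$ inside the support of $\psi_i$. Hence that probability is at most $N/(Mn_\psi)+1/M$. It follows that $N\ge Mn_\psi/2$.
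\end{claimproof}

For the first term we build a random walk on about $\sqrt H$ layers. In each layer the controller must detect a drift of order $\epsilon/H^{3/2}$, and each sample of that drift requires a search over actions at resolution about $H^{-1/2}$. Put
\[
\varepsilon=\frac\epsilon H,\qquad K=8\left\lfloor\sqrt{\frac{H}{4\log_2\kappa}}\right\rfloor\ge8,\qquad
\vartheta=\frac6K,\qquad \mu=\frac{3200\,\varepsilon}{K},\qquad n_0=\frac{K^2}{16}.
\]
Let $M=2^D$ be the largest power of two with $6KM\le\kappa$. Then $n_0(D+2)\le H$. For large $C_0$ and small $c$, we also have $M\ge2^{20}$, $\varepsilon\le1/200$ and $\mu\le1/4$.

The layers are indexed by $k\in\{0\}\cup\{K,\dots,3K\}$, and every state of layer $k$ has reward $k/(3K)$. Layers $0$, $K$ and $3K$ are single absorbing states. Every other layer is entered at the root of its own tree. Each leaf of that tree moves to a uniformly random state in its own \emph{pool} of $n$ states, where $n$ is large. The start is the root of layer $2K$. Taking $m=1/n$ on pool states and $m=1$ elsewhere gives total mass at most $6KM\le\kappa$.

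In each non-absorbing layer one pool, chosen uniformly at random, is \emph{good}. A pool state $x$ is \emph{marked} with probability $1/2$ in a good pool and $1/2-\mu$ in any other. A marked state gets a uniformly random bump $\psi_x$, and an unmarked state has $\psi_x=0$. All these choices are made independently. From a pool state $x$ of layer $k$, action $a$ leads to layer
\[
\begin{cases}
k-1&\text{with probability }1-\chi(a),\\
k+1&\text{with probability }(1-\vartheta)\chi(a)+\vartheta\psi_x(a),\\
0&\text{with probability }\vartheta(\chi(a)-\psi_x(a)).
\end{cases}
\]
So only a marked state can move up without risk.

A \emph{round} is the $D+2$ steps from one root to the next layer. In each non-absorbing layer, let the controller's \emph{guess} be the pool it uses most often in the first $n_0$ rounds, with ties broken by index. Let $\mathcal C$ be the set of layers whose guess is the good pool.

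\begin{claim}\label{c:must}
For an $\epsilon$-optimal controller, $\E|\mathcal C|\ge2^{-16}K$.
\end{claim}
\begin{claimproof}
Give marked states the sign $+1$ and unmarked states the sign $-1$. Put $\zeta=\min\{\mu,K\varepsilon/(24H)\}$. For large $n$, with probability at least $1/2$, the mean sign of every pool is within $\zeta$ of its expectation, which is $0$ for a good pool and $-2\mu$ otherwise. Fix such an instance. It suffices to show that $\E|\mathcal C|\ge2^{-15}K$ for it.

Let $Y_i$ be the layer after $i$ rounds, and let $\lambda=\gamma^{D+2}$. The discounted return equals
\begin{equation}\label{eq:return}
\frac H{3K}\Big(2K+\sum_{i\ge1}\lambda^i(Y_i-Y_{i-1})\Big).
\end{equation}
Let $z_i$ be the sign of the pool state visited in round $i$, let $\bar z_i$ be the mean sign of its pool, and put $e_i=Y_i-Y_{i-1}-z_i$. After absorption, set all three to $0$. The variables $z_i-\bar z_i$ are martingale differences with conditional variance at most $1$.

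\emph{Deviating from the sign is costly.} At a marked state, $e_i\le0$. At an unmarked state with action $a$, the positive part of $e_i$ has conditional mean at most $2\chi(a)$, and the negative part has conditional mean at least $K\vartheta\chi(a)=6\chi(a)$. Together these give $\E e_i\le-\frac12\E|e_i|$. Also $\bar z_i\le\zeta$, so $\bar z_i\le2\zeta-|\bar z_i|$. Hence
\[\E(Y_i-Y_{i-1})\le2\zeta-\tfrac12\E(|\bar z_i|+|e_i|).\]
One available policy always picks the good pool, plays the maximizer of $\psi_x$ at marked states, and plays $a_1=0$ at unmarked states. It has $e_i=0$ and $\bar z_i\ge-\zeta$, so $V^*(s_0)\ge\frac H{3K}(2K-\zeta H)$.

Put $I=\sum_{i\le n_0}(|\bar z_i|+|e_i|)$. Since $\lambda^{n_0}\ge1/4$, equation~\eqref{eq:return} and $\epsilon$-optimality give $\frac18\E I\le3K\varepsilon+3\zeta H$. Thus
\begin{equation}\label{eq:I}
\E I\le25K\varepsilon .
\end{equation}

\emph{The walk spreads over many layers.} Let $\mathcal G$ be the event that $I\le K/2$ and $|\sum_{i\le t}(z_i-\bar z_i)|<K/2$ for all $t\le n_0$. By the inequalities of Markov and Kolmogorov, $\PP(\mathcal G)\ge1-50\varepsilon-1/4\ge1/2$. On $\mathcal G$ we have $|Y_i-2K|<K$ for all $i\le n_0$, so the walk is not absorbed.

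For $K<k<3K$, let $v_k$ be the number of rounds $i\le n_0$ with $Y_{i-1}=k$. For an integer $y$ and $z=\pm1$, we have $|y+z|-|y|=\sgn(y)z+\mathbf 1\{y=0\}$. Applying this with $y=Y_{i-1}-k$ and summing, we find that on $\mathcal G$
\[
v_k\le|Y_{n_0}-Y_0|+I+|Z_k|\le\tfrac32K+|Z_k|,\qquad Z_k=\sum_{i\le n_0}\sgn(Y_{i-1}-k)(z_i-\bar z_i).
\]
Since $\E Z_k^2\le n_0=K^2/16$, it follows that $\sum_k\E[v_k^2\mathbf 1_{\mathcal G}]\le8K^3$.

\emph{Many guesses are correct.} If $k\notin\mathcal C$, at least half of the rounds in layer $k$ use a pool that is not good. Each such round has $|\bar z_i|\ge\mu$. So $\sum_{k\notin\mathcal C}v_k\le2I/\mu$, which has mean at most $K^2/64$ by~\eqref{eq:I}. On $\mathcal G$ we have $\sum_kv_k=n_0$. By Cauchy--Schwarz,
\[
\frac{K^2}{32}\le n_0\PP(\mathcal G)\le\sqrt{8K^3\,\E|\mathcal C|}+\frac{K^2}{64}.
\]
This gives $\E|\mathcal C|\ge2^{-15}K$.
\end{claimproof}

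\begin{claim}\label{c:info}
Let $N^*=2^{-45}Mn_\psi/\mu^2$. Every controller with budget $N$ satisfies $\E|\mathcal C|\le2^{-18}K+(N+n_0)/N^*$.
\end{claim}
\begin{claimproof}
Call a query or an executed action at a pool state a \emph{probe}. The first $n_0$ rounds contain at most $N+n_0$ probes. For a probe $(x,a)$ with $\psi_i(a)>0$, reveal whether $\psi_x=\psi_i$. This bit determines the local model at $(x,a)$. Nothing else that the controller sees depends on the instance.

Suppose that $x$ is marked with prior probability $y\le1/2$, and that $t<n_\psi$ bumps have been ruled out there. A probe of a new bump succeeds with probability $g(y)=y/(n_\psi-ty)$. We have $0\le g'\le4/n_\psi$ on $[0,1/2]$, and $1/(2n_\psi)\le g(1/2)\le1/2$. Bounding relative entropy by the $\chi^2$ divergence gives
\[
\mathrm{KL}\big(\mathrm{Ber}(g(\tfrac12-\mu))\,\big\|\,\mathrm{Ber}(g(\tfrac12))\big)\le\frac{(4\mu/n_\psi)^2}{g(\frac12)(1-g(\frac12))}\le\frac{64\mu^2}{n_\psi}.
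\]
The answer to any other probe is determined by the past.

Fix a layer $k$, and treat the other layers as independent internal randomness of the controller. Stop after round $n_0$, or just before the number of probes in layer $k$ would exceed $N^*$. Let $\PP_j$ be the law of the stopped run when pool $j$ of layer $k$ is good, and let $\PP_0$ be its law when no pool of that layer is good. Only probes in pool $j$ contribute to $\mathrm{KL}(\PP_0\|\PP_j)$. So the chain rule gives $\sum_j\mathrm{KL}(\PP_0\|\PP_j)\le64\mu^2N^*/n_\psi$.

Let $F_j$ be the event that the stopped run completes round $n_0$ and its guess in layer $k$ is $j$. These events are disjoint. By the inequalities of Pinsker and Jensen,
\[
\frac1M\sum_j\PP_j(F_j)\le\frac1M+\sqrt{\frac{32\mu^2N^*}{Mn_\psi}}\le2^{-19}.
\]
Thus $\PP(k\in\mathcal C)$ is at most $2^{-19}$ plus the probability that layer $k$ receives more than $N^*$ probes. There are fewer than $2K$ non-absorbing layers, and in any run at most $(N+n_0)/N^*$ of them receive that many. Summing over $k$ proves the claim.
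\end{claimproof}

Claims~\ref{c:must} and~\ref{c:info} give $N+n_0\ge2^{-17}KN^*\ge c'\,KM\,K^{2+\alpha}/\varepsilon^2$ for a constant $c'>0$. For small $\varepsilon$, the term $n_0=K^2/16$ is at most half of the right-hand side. Since $KM\ge\kappa/12$ and $K\ge2\sqrt{H/\log_2\kappa}$, this is the first term of the theorem. Claim~\ref{c:needle} is the second.
\end{proof}

\section{Implementation}

\ALG\ only evaluates and samples the densities it has queried. With stored intermediate values, the arithmetic needed for a call is polynomial in $|A'|$ and in the bound~\eqref{eq:main}. For fixed $d,\nu,B$, it is therefore polynomial in $\kappa$, $H$, $1/\epsilon$ and $\log(1/\delta)$. We have not optimized this cost or the constants, and we report no experiments.

As an illustration of the exponents, the experiments of~\cite{wang} involve a Mat\'ern-$5/2$ kernel and a three-dimensional action, for which $\alpha=6/5$. The bound~\eqref{eq:old} then asks for about $\epsilon^{-3.2}$ evaluations at each of an unbounded number of states. Cor.~\ref{cor:noise} asks for $\tO(\epsilon^{-3.2})$ noisy evaluations in total. Without noise, Thm.~\ref{thm:upper} asks for $\tO(\kappa H^{3.6}\epsilon^{-2})$ local models in total once $\epsilon\le H^{-3/4}$.

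\section{Conclusion}

Searching the action space finely at only a few states reduces the number of local models from $\epsilon^{-2-\alpha}$ to $\epsilon^{-\max\{2,\alpha\}}$, up to logarithms, and this exponent is optimal for control. When $\nu>d/2$ and $\epsilon$ is small, the complexity is $\kappa H^{3+\alpha/2}/\epsilon^2$ up to logarithms, for $\kappa$ in the range of Thm.~\ref{thm:lower}. We have not determined the exact power of $H$ when $\nu\le d/2$, when $\epsilon$ is large, when $\kappa$ is below $\sqrt H$, or when only the number $V^*(s_0)$ is required.

\end{document}
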